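# The Iteration Complexity of the Double Oracle Algorithm in Games of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double oracle algorithm solves a zero-sum game by repeatedly solving a small restricted game and adding best responses to it. It is the basis of population-based multi-agent learning, but its rate of convergence has remained open even when the payoff has a fixed rank $r$. We show that the answer depends on how the populations grow. In symmetric games with one population and unique restricted equilibria, the worst-case number of rounds needed for accuracy $\varepsilon$ is $\Theta(\log^{r-1}(1/\varepsilon))$. With two populations it lies between $\Omega(\varepsilon^{-(r-3)/2})$ and $O(\varepsilon^{-(r-1)/2})$, even if all restricted equilibria and best responses are unique. A polynomial lower bound persists in rank $17$ when the payoffs are polynomially bounded integers and responses of small gain are discarded. Finally, adding only the better of the two responses, with ties between equilibria broken by least norm, restores a polylogarithmic bound in every game of fixed rank.

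## 1 Introduction

Consider a zero-sum game with payoff $u:X\times Y\to[-1,1]$, in which the row player maximizes and the column player minimizes. We extend $u$ bilinearly to finitely supported mixtures and assume that best responses exist. The *rank* of the game is the dimension of the span of the functions $u(x,\cdot)$. A game of rank $r$ has features $\phi,\psi$ with values in $\mathbb R^r$ such that $u(x,y)=\langle\phi(x),\psi(y)\rangle$. Bilinear and polynomial games are examples [17].

The double oracle algorithm, **DO** [14], maintains finite populations $X_t\subseteq X$ and $Y_t\subseteq Y$. In round $t$ it computes an equilibrium $(p_t,q_t)$ of the game restricted to $X_t\times Y_t$, with value $v_t$. It then finds best responses $x_t$ to $q_t$ and $y_t$ to $p_t$ in the full game. Their *gains* are
$$u(x_t,q_t)-v_t\ge0\qquad\text{and}\qquad v_t-u(p_t,y_t)\ge0 .$$
The sum of the gains is the duality gap of $(p_t,q_t)$. The algorithm stops if the gap is at most $\varepsilon\in(0,1]$, and otherwise adds both responses.

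A game is *symmetric* if $X=Y$ and $u(x,y)=-u(y,x)$. Its rank is then even. For such games one keeps a single population and takes $q_t=p_t$ and $y_t=x_t$. We call this algorithm **SDO**. It is the policy-space response oracle method with the Nash meta-solver [4, 12].

Let $T$ be the number of rounds that fail the stopping test. Our question is how $T$ grows with $1/\varepsilon$ for fixed $r$, however many strategies the game has. Constants in asymptotic notation may depend on $r$. The following condition separates this question from the effects of tie-breaking.

**Definition 1.1.** A run is *nondegenerate* if every restricted game that it meets has exactly one equilibrium.

**Key algorithmic ideas:** The populations are nested, so each restricted equilibrium is safe against all earlier ones. Its support must therefore have nonnegative average gain against every earlier equilibrium. At the same time, no strategy gains more than a best response does. In fixed rank, these two facts force a long run to contain an equilibrium that mixes strategies of many different ages. The rank also limits the size of the support, and this limits the length of the run.

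The argument needs each added strategy to have a gain comparable to the whole gap. DO does not ensure this, which suggests a greedy variant, **GDO**, that adds only the response with the larger gain.

### 1.1 Main Results

**1. One population.** Every nondegenerate run of SDO has $T=O(\log^{r-1}(2/\varepsilon))$ (Theorem 4.2). The exponent is exact for every even $r\ge2$ (Theorem 4.3). In particular, worst-case linear convergence holds in rank two and fails in every higher rank.

**2. Two populations.** DO always has $T=O(\varepsilon^{-(r-1)/2})$, and it can need $\Omega(\varepsilon^{-(r-3)/2})$ rounds without any ties (Theorems 5.1 and 5.2). That example uses exponentially small payoff differences. Theorem 5.3 gives a polynomial lower bound without them, in which both players gain more than $\varepsilon$ in every round counted.

**3. A remedy.** GDO with least-norm tie-breaking has $T=O(\log^{2r+2}(2/\varepsilon))$ in every game of rank $r$ (Theorem 4.2). Discarding one of the two responses thus reduces the worst case from polynomial to polylogarithmic.

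| Reference | Algorithm | Number of rounds | Assumptions |
|---|---|---|---|
| [14] | DO | at most $\lvert X\rvert+\lvert Y\rvert$ | finite game |
| [1] | DO | finite, no rate | continuous game |
| [18] | DO | exponential in the description size | growing games |
| **This paper** | SDO | $\Theta(\log^{r-1}(1/\varepsilon))$ | nondegenerate |
| **This paper** | DO | $O(\varepsilon^{-(r-1)/2})$ | any tie-breaking |
| **This paper** | DO | $\Omega(\varepsilon^{-(r-3)/2})$ | no ties |
| **This paper** | DO | $\Omega(\varepsilon^{-1/17})$ | rank at most $17$, no ties, polynomial precision |
| **This paper** | GDO | $O(\log^{2r+2}(1/\varepsilon))$ | least-norm rule |

**Organization.** Section 2 reviews earlier work, and Section 3 gives two tools. Section 4 proves the polylogarithmic upper bounds and the matching lower bound for SDO. Section 5 treats DO, and Section 6 states what remains open.

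## 2 Related work

McMahan, Gordon and Blum [14] introduced DO and proved that it terminates in finite games. Adam, Horčík, Kasl and Kroupa [1] proved convergence in continuous games by compactness. Assos et al. [2] analyzed a variant through combinatorial dimensions of the payoff, with bounds that are at least polynomial in $1/\varepsilon$. Balduzzi et al. [4] related the geometry of a population to the rank of its payoff matrix. We know of no earlier polylogarithmic bound for these algorithms in general games of fixed rank. The ellipsoid method [9] needs only logarithmically many best responses when the features are known, but it does not proceed through restricted equilibria.

Zhang and Sandholm [18] proved exponential lower bounds for DO in partially observable stochastic games and, with adversarial tie-breaking, in extensive-form games. They also proposed adding a response only when its improvement exceeds a fixed threshold. The preprint [19] studies how the choice of meta-solver affects such examples. Those results concern the size of the game, whereas ours concern the accuracy in fixed rank.

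When one population is complete, DO is Kelley's cutting-plane method [10]. The classical slow example for that method combines a sphere packing with adversarial ties [15, §3.3.2]. Sarkar and Sinha [16] also use cuts indexed by a sphere packing, for lower bounds in constrained online learning. Theorem 5.2 borrows this device, with the second player taking over the role of the tie-breaking adversary. Viewing restricted games as monotone variational inequalities is standard in simplicial decomposition [13].

## 3 Preliminaries

Our counting tool uses a volume argument of the kind used to construct barycentric spanners [3].

**Lemma 3.1.** *Let $C,R\ge1$, and let $M$ be a $q\times q$ matrix of rank at most $d$ with entries in $[-R,R]$. Suppose that $M_{ii}=1$, that $M_{ij}\le0$ for $i<j$, and that $|M_{ij}|\le C$ for $i\ge j$. Then*
$$q\le(1+4C)^d\,(1+2d\,3^d\log R).$$

*Proof.* We may assume that the rank is $d$. Let $y_1,\dots,y_q$ be the columns, and let $B$ be the unit ball of their span in the maximum norm. Put
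$$Z_i=\operatorname{conv}\big(B\cup\{\pm y_j:j\le i\}\big).$$
Then $B\subseteq Z_1\subseteq\dots\subseteq Z_q\subseteq RB$. The $i$-th coordinate is at most $C$ in absolute value on $Z_i$.

Split the indices into consecutive groups as follows. If a group starts at $i$, the next one starts at the first $j>i$ with $y_j\notin2Z_i$. In that case $Z_j$ contains the disjoint sets $Z_i$ and $\frac23y_j+\frac13Z_i$, so $\operatorname{vol}Z_j\ge(1+3^{-d})\operatorname{vol}Z_i$. There are therefore at most $1+2d\,3^d\log R$ groups.

Let $j<l$ belong to the group that starts at $i$. The $j$-th coordinate of $y_j-y_l$ is at least $1$, and this coordinate is bounded by $C$ on $Z_i\subseteq Z_j$. So the columns of the group lie in $2Z_i$ and are $1/C$-separated in the norm with unit ball $Z_i$. Comparing volumes shows that there are at most $(1+4C)^d$ of them. ∎

The second tool certifies uniqueness in our lower bounds.

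**Lemma 3.2.** *Let $(p,q)$ be an equilibrium of a finite zero-sum game in which both supports have size two. Suppose that every other pure strategy is a strictly worse reply, and that the payoffs on the supports satisfy $u_{11}-u_{12}-u_{21}+u_{22}\ne0$. Then $(p,q)$ is the only equilibrium.*

*Proof.* If $p'$ is optimal, then $(p',q)$ is an equilibrium. Hence $p'$ uses only the two rows of $p$ and equalizes the two columns of $q$. The last hypothesis makes this solution unique. The same argument applies to $q$. ∎

## 4 Polylogarithmic Convergence via Nested Populations

The three algorithms differ only in their update.

> **Algorithm 1.** Start from finite nonempty populations. For $t=1,2,\dots$:
>
> 1. Compute a restricted equilibrium $(p_t,q_t)$ and best responses $x_t,y_t$.
> 2. Stop if the two gains sum to at most $\varepsilon$.
> 3. **DO:** add both responses. **SDO:** add $x_t$ to the common population. **GDO:** add one response of largest gain.

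To break ties in GDO, fix any features $\phi,\psi$ in $\mathbb R^r$ and extend them linearly to mixtures. The *least-norm rule* selects a restricted equilibrium that minimizes $\|\phi(p)\|^2+\|\psi(q)\|^2$. Every nondegenerate run obeys this rule, so the features are needed only when ties occur.

### 4.1 Bounding the Number of Rounds

In the next lemma, $A_{jk}$ stands for the gain of the strategy added in round $j$ against the equilibrium of round $k$. The vector $w^t$ stands for the weights of the equilibrium of round $t+1$.

**Lemma 4.1.** *Let $A$ be a $T\times T$ matrix of rank at most $d$ with entries in $[-3,3]$. Suppose that:*

1. *$A_{kk}\ge\varepsilon/2$ and $A_{jk}\le2A_{kk}$ for all $j,k$, and $A_{jk}\le0$ for $j<k$.*
2. *For each $t<T$ there is $w^t\in[0,\infty)^t$ with at most $s$ nonzero entries such that $w^t_t>0$ and*
$$\sum_{j\le t}w^t_jA_{jk}\ge0\qquad\text{for all }k\le t.\tag{4.1}$$

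*Then $T\le m^s$, where $m=1+\big\lfloor(1+8s)^d\big(1+2d\,3^d\log(6/\varepsilon)\big)\big\rfloor$.*

**Proof outline:** We show that making a time interval $m$ times longer forces some equilibrium to use one more strategy added within that interval. If it did not, the heaviest recent strategies would give a matrix forbidden by Lemma 3.1.

*Proof.* We prove the following statement by induction on $\ell\ge1$:

> Every interval $I\subseteq\{1,\dots,T-1\}$ of length $m^{\ell-1}$ contains a $t$ with $|\operatorname{supp}w^t\cap I|\ge\ell$.

The case $\ell=1$ holds because $w^t_t>0$. For the inductive step, let $I$ have length $m^\ell$, and divide it into consecutive blocks $I_1,\dots,I_m$ of equal length. Choose $t_b\in I_b$ with $|\operatorname{supp}w^{t_b}\cap I_b|\ge\ell$. If the support of some $w^{t_b}$ meets $I\setminus I_b$, we are done. Suppose that none does.

Let $j_b$ be an index of largest weight in $\operatorname{supp}w^{t_b}\cap I_b$, and take $k\in I$ with $k\le t_b$. Indices before $I$ contribute nonpositive terms to (4.1). Hence
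$$0\le\sum_{j\in I_b,\ j\le t_b}w^{t_b}_jA_{jk}\le w^{t_b}_{j_b}\big(A_{j_bk}+2(s-1)A_{kk}\big).$$
Together with $A_{j_bk}\le2A_{kk}$, this gives $|A_{j_bk}|\le2sA_{kk}$.

Now set $M_{bc}=A_{j_bj_c}/A_{j_cj_c}$. This $m\times m$ matrix has rank at most $d$, a unit diagonal, and nonpositive entries above the diagonal. For $c\le b$ we have $j_c\le t_b$, so $|M_{bc}|\le2s$. All entries are at most $6/\varepsilon$ in absolute value. Lemma 3.1 now contradicts the choice of $m$, which completes the induction.

No support has $s+1$ elements, so $T-1<m^s$. ∎

### 4.2 Upper bounds for SDO and GDO

**Theorem 4.2.** *For every $r$ there is a constant $C_r$ such that the following hold in games of rank $r$.*

1. *In a symmetric game, every nondegenerate run of SDO satisfies $T\le C_r\log^{r-1}(2/\varepsilon)$.*
2. *Every run of GDO with the least-norm rule satisfies $T\le C_r\log^{2r+2}(2/\varepsilon)$.*

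*Proof.* In both parts, suppose that rounds $1,\dots,T$ fail the stopping test.

*Part 1.* A mixture $p$ on $X_k$ is an equilibrium strategy exactly when $u(x,p)\le0$ for all $x\in X_k$. Set $A_{jk}=u(x_j,p_k)$. This matrix has rank at most $r$ and satisfies condition 1 of Lemma 4.1.

For $t<T$, let $w^t_j$ be the weight of $x_j$ in $p_{t+1}$. If $k\le t$, then $p_k$ is supported on $X_{t+1}$, so
$$u(p_{t+1},p_k)=-u(p_k,p_{t+1})\ge0 .$$
The initial strategies contribute nonpositive terms to the left side. Dropping them gives (4.1).

If $w^t_t=0$, then $p_{t+1}$ is also an equilibrium in round $t$, and so equals $p_t$. This is impossible because $u(x_t,p_t)>0\ge u(x_t,p_{t+1})$.

It remains to bound the support $S$ of $p=p_{t+1}$. Evaluation at $p$ is a linear functional on the $r$-dimensional span of the functions $u(x,\cdot)$. It is nonzero because $u(x_{t+1},p)>0$, and it vanishes on $u(x,\cdot)$ for $x\in S$.

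Suppose that $\sum_{x\in S}\lambda_xu(x,\cdot)=0$ with $\lambda\ne0$. For small $\tau$, the normalization of $p+\tau\lambda$ is then an equilibrium. Uniqueness makes $\lambda$ a multiple of $p$. This gives $u(p,\cdot)=0$, a contradiction. The functions indexed by $S$ are thus linearly independent and lie in a hyperplane, so $|S|\le r-1$. Apply Lemma 4.1 with $d=r$ and $s=r-1$.

*Part 2.* Let $Z_k=\operatorname{conv}\phi(X_k)\times\operatorname{conv}\psi(Y_k)$, and define the monotone map
$$F_\zeta(P,Q)=(-Q+\zeta P,\ P+\zeta Q),\qquad\zeta\ge0 .$$
The features of the equilibria of round $k$ are the points $z\in Z_k$ that satisfy
$$\langle F_\zeta(z),z'-z\rangle\ge0\qquad\text{for all }z'\in Z_k\tag{4.2}$$
with $\zeta=0$. For $\zeta>0$ the map is strongly monotone, so (4.2) has a unique solution $z_k=(P_k,Q_k)$.

As $\zeta\to0$, this solution converges to the least-norm solution, by the usual regularization argument [7]. Indeed, let $z^*$ be any solution for $\zeta=0$. Adding the two inequalities gives $\langle z_k,z^*-z_k\rangle\ge0$, so $\|z_k\|\le\|z^*\|$. Every limit point of $z_k$ solves (4.2) with $\zeta=0$, and the convex set of such solutions has a unique point of least norm.

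For row and column strategies, define
$$a_k(x)=\langle Q_k-\zeta P_k,\ \phi(x)-P_k\rangle,\qquad a_k(y)=\langle P_k+\zeta Q_k,\ Q_k-\psi(y)\rangle .$$
By (4.2), $a_k$ is nonpositive on both populations of round $k$. Let $A_{jk}$ be the value of $a_k$ at the strategy added in round $j$. Since $a_k$ is affine in each player's features, $A$ has rank at most $2r+2$.

As $\zeta\to0$, the entries of $A$ tend to the true gains. By the greedy update, the limit of $A_{kk}$ exceeds $\varepsilon/2$ and is the largest limit in its column. We can therefore fix $\zeta>0$ so small that condition 1 holds and all entries lie in $[-3,3]$.

By Carathéodory's theorem, each of $P_{t+1}$ and $Q_{t+1}$ is a mixture of the features of at most $r+1$ members of its population. Let $w^t$ list the weights of the added strategies in these two mixtures. For $k\le t$, the weighted sum of $a_k$ over both mixtures is
$$\langle F_\zeta(z_k),z_k-z_{t+1}\rangle\ \ge\ \langle F_\zeta(z_{t+1}),z_k-z_{t+1}\rangle\ \ge\ 0 .$$
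The first inequality is monotonicity, and the second uses $z_k\in Z_{t+1}$. Dropping the initial strategies gives (4.1).

Finally, if $w^t_t=0$, then $z_{t+1}\in Z_t$, so $z_{t+1}=z_t$ by uniqueness. This contradicts $A_{tt}>0\ge A_{t,t+1}$. Apply Lemma 4.1 with $d=s=2r+2$. ∎

### 4.3 Lower bound for Symmetric Games

**Theorem 4.3.** *Fix an even $r\ge2$. For every sufficiently small $\varepsilon$, there are a finite symmetric game of rank $r$ and an initial population of size $r-1$ on which SDO fails the stopping test for $\Omega(\log^{r-1}(1/\varepsilon))$ rounds. The restricted equilibrium and the best response are unique in each of these rounds.*

**Construction of the instance:** We build a counter in the spirit of Klee and Minty [11]. Each new coordinate inserts $m$ steps between consecutive steps of the previous construction.

**Claim 4.4.** *For each $d\ge0$ there is a constant $C$ with the following property. For all $m\ge1$ and $N=(m+1)^d$, there are points $z_1,\dots,z_N\in[0,\infty)^d$ at mutual distance at least $1$, and affine functions $f_1,\dots,f_{N-1}$, that satisfy (a)–(c). Here $\mathcal F_t$ consists of $f_1,\dots,f_{t-1}$ and the $d$ functions $z\mapsto-z(i)$.*

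- *(a) All members of $\mathcal F_t$ are nonpositive at $z_t$, and exactly $d$ vanish there. Every vector $b$ with positive entries equals $-\sum\lambda_f\nabla f$, summed over these $d$ functions, with $0<\lambda_f\le2^{Cm}\|b\|_\infty$.*
- *(b) For $t<N$, we have $f_t(z_t)\ge1$ and $f_t(z_t)>f_s(z_t)$ for all $s\ne t$.*
- *(c) All coordinates and coefficients are at most $2^{Cm}$ in absolute value.*

*Proof.* For $d=0$, take one point and no functions. Given the construction in dimension $d$, put
$$\ell_t(z)=(m+1)\big(2\langle z_t,z\rangle-\|z_t\|^2+1\big)+\xi_t .$$
Choose the numbers $\xi_t\in[0,1]$ so that $0,\ell_1(z_t),\dots,\ell_N(z_t)$ are distinct for each $t$. The gradients of the $\ell_t$ have nonnegative entries. Since the points are separated,
$$\ell_t(z_t)\ge m,\qquad\ell_t(z_t)\ge\ell_s(z_t)+m\quad(s\ne t).\tag{4.3}$$
Let $h_t=\max\{0,\ell_1(z_t),\dots,\ell_{t-1}(z_t)\}$ and $L=1+\max\{0,\max_{s,t}f_s(z_t)\}$. Define
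$$g_{t,k}(z,h)=L\,3^k\big(\ell_t(z)-h-k\big),\qquad0\le k<m .$$

Call $\rho=\ell_t(z_t)-h$ the *residual* of a point $(z_t,h)$. Replace each $z_t$ by $m+1$ points in order. The first is $(z_t,h_t)$, whose residual is at least $m$ by (4.3). The others have residuals $m-1,\dots,0$. Attach to these points, in the same order, the functions
$$g_{t,m-1},\ \dots,\ g_{t,0},\ f_t ,$$
where $f_t$ ignores the last coordinate and is omitted for $t=N$. The new points are nonnegative and $1$-separated.

For (a), consider a point above $z_t$. The earlier functions that ignore $h$ are exactly those of $\mathcal F_t$, and $d$ of them vanish. The other earlier functions are nonpositive, and exactly one of them vanishes. At the first point this is $-h$ or some $g_{s,0}$, according to the unique term that attains $h_t$. At a later point it is $g_{t,\rho}$, since there $h\ge h_t+1$.

The negative gradient of this last vanishing function is $\mu(-e,1)$ for some $\mu\ge1$ and some vector $e\ge0$. The identity
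$$(b,b')=b'(-e,1)+(b+b'e,0)$$
and the inductive hypothesis give the required representation of any positive vector $(b,b')$.

For (b), the sequence $3^k(\rho-k)$ strictly increases from $k$ to $k+1$ whenever $\rho-k\ge2$, and it is nonpositive for $k\ge\rho$. So at a point with $\rho\ge1$, the attached function is the unique largest $g_{t,k}$, and its value is at least $L$. It exceeds every $f_s$ by the choice of $L$, and every $g_{s,k}$ with $s\ne t$ by (4.3). At $\rho=0$ all the $g_{s,k}$ are nonpositive, and the inductive hypothesis applies.

The size bounds in (a) and (c) hold with a larger $C$, because each new quantity is bounded by a fixed polynomial in $3^m$ and the previous bound. ∎

*Proof of Theorem 4.3.* Apply the claim with $d=r-1$. The strategies are the members of $\mathcal F_N$, and the initial population is $\mathcal F_1$. Identify each affine function with its coefficient vector in $\mathbb R^r$, so that $f(z)=\langle f,(1,z)\rangle$. These vectors span $\mathbb R^r$, because the $d$ coordinate functions vanish at $z_1$ and $f_1$ does not.

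Let $J_k$ be the $k\times k$ skew-symmetric matrix with ones above the diagonal. It is invertible for even $k$. Put $\eta=2^{-Cm}/(2d)$ and
$$\Omega=\begin{pmatrix}0&\mathbf 1^\top\\-\mathbf 1&\eta J_d\end{pmatrix}=DJ_rD,\qquad D=\operatorname{diag}(\eta^{-1/2},\eta^{1/2},\dots,\eta^{1/2}).$$
Define $u(f,f')=\langle f,\Omega^{-1}f'\rangle$. This is a symmetric game of rank $r$ with payoffs of size $2^{O(m)}$.

Suppose that the population is $\mathcal F_t$. The affine function with coefficient vector $\Omega(1,z_t)$ vanishes at $z_t$ by skew-symmetry. Its negative gradient $\mathbf 1-\eta J_dz_t$ has entries in $[\frac12,\frac32]$. By (a), it equals $\sum\lambda_ff$, a positive combination of the $d$ functions that vanish at $z_t$, with $\Lambda_t:=\sum\lambda_f\le2^{O(m)}$. The mixture $p_t=\lambda/\Lambda_t$ therefore satisfies
$$u(f,p_t)=f(z_t)/\Lambda_t\qquad\text{for every strategy }f .$$
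By (a), $p_t$ is a restricted equilibrium. By (b), for $t<N$ its unique best response is $f_t$, with gain at least $2^{-O(m)}$.

To prove uniqueness, let $p'$ be any restricted equilibrium. By complementary slackness, $p'$ is supported on the same $d$ functions, and $u(f,p')=0$ for each of them. These functions are linearly independent by (a). Hence $\Omega^{-1}\sum_fp'(f)f$ is a multiple of $(1,z_t)$, and independence gives $p'=p_t$.

After the payoffs are scaled to $[-1,1]$, the gap is at least $2^{-C'm}$ for $(m+1)^{r-1}-1$ rounds, where $C'$ depends only on $r$. Take the largest $m$ with $2^{-C'm}>\varepsilon$. ∎

## 5 The Two-Population Algorithm

We now turn to DO, which adds both responses whatever their gains.

### 5.1 Upper bound

The argument is the packing method of Dudley [8] and of Bronshtein and Ivanov [6] for approximating convex bodies.

**Theorem 5.1.** *In a game of rank $r\ge1$, every run of DO satisfies $T=O(\varepsilon^{-(r-1)/2})$.*

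*Proof.* Take an Auerbach basis [5] of the span of the functions $u(x,\cdot)$ in the supremum norm. It gives features with all coordinates in $[-1,1]$. Let $K$ be the closed convex hull of $\phi(X)$, and let $B$ be the Euclidean unit ball.

Consider the rounds in which the row player gains more than $\varepsilon/2$. In such a round $\psi(q_t)\ne0$, so we may put $n_t=\psi(q_t)/\|\psi(q_t)\|$. For two such rounds $s<t$,
$$\langle n_t,\phi(x_t)-\phi(x_s)\rangle\ge\frac{\varepsilon}{2\sqrt r},\qquad\langle n_s,\phi(x_s)-\phi(x_t)\rangle\ge0 .$$
The points $\phi(x_t)+n_t$ lie on the boundary of $K+B$. Their squared distances are at least
$$4\langle n_t-n_s,\phi(x_t)-\phi(x_s)\rangle\ge2\varepsilon/\sqrt r .$$
Nearest-point projection maps the sphere of radius $\sqrt r+2$ onto this boundary and does not increase distances. So there are $O(\varepsilon^{-(r-1)/2})$ such rounds. The same bound holds for the column player. ∎

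### 5.2 Lower bound without Ties

**Theorem 5.2.** *Fix $r\ge4$. For every sufficiently small $\varepsilon$, there are a finite game of rank at most $r$ and initial populations of size two on which DO fails the stopping test for $\Omega(\varepsilon^{-(r-3)/2})$ rounds. The restricted equilibrium and both best responses are unique in each of these rounds.*

*Proof.* The column player will perform a bisection with rapidly shrinking gains, while the remaining coordinates of its mixture visit the points of a sphere packing.

Let $\rho=8\varepsilon\le1$. Choose $N=\Omega(\rho^{-(r-3)/2})$ unit vectors $n_1,\dots,n_N\in\mathbb R^{r-2}$ with pairwise inner products at most $1-2\rho$. Put $s_j=(-1/2)^j$ and $v_t=1+2s_t^2$. Define $c_0=c_{N+1}=0$ and $c_t=(3v_tn_t-c_{t-1})/2$ for $1\le t\le N$. By induction, $\|c_t\|\le9/2$.

The payoff is the inner product of the row strategies
$$x^\pm=(1,\pm1,0),\qquad x_t=(\rho,0,n_t)\quad(1\le t\le N)$$
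with the column strategies
$$y_j=(1+s_j^2,\,-2s_j,\,c_j)\quad(0\le j\le N+1).$$
All payoffs lie in $[-7,7]$.

Start from $\{x^+,x^-\}$ and $\{y_0,y_1\}$. Suppose that in round $t\le N$ the populations are $\{x^\pm,x_1,\dots,x_{t-1}\}$ and $\{y_0,\dots,y_t\}$. Let $p_t$ be the mixture of $x^\pm$ with mean $(1,s_{t+1},0)$. Let $q_t=\frac13y_{t-1}+\frac23y_t$, whose mean is $v_t(1,0,n_t)$.

For the column player,
$$u(p_t,y_j)=1-s_{t+1}^2+(s_j-s_{t+1})^2 .$$
Over $j\le t$, the minimum is $v_t$ and is attained exactly at $j=t-1$ and $j=t$. Over all $j$, the unique minimizer is $j=t+1$. For the row player,
$$u(x^\pm,q_t)=v_t,\qquad u(x_t,q_t)=(1+\rho)v_t,\qquad u(x_i,q_t)\le(1-\rho)v_t\quad(i\ne t).$$

Since $s_{t-1}\ne s_t$, Lemma 3.2 shows that $(p_t,q_t)$ is the only restricted equilibrium. The unique best responses are $x_t$ and $y_{t+1}$, which continues the induction. After division by $7$, the gap is at least $\rho/7>\varepsilon$. ∎

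### 5.3 Lower bound with Polynomial Precision

An implementation with a numerical tolerance would ignore most of the column player's gains in the last example. The next construction is unaffected by such a tolerance.

**Theorem 5.3.** *There is a constant $c>0$ such that, for every sufficiently large $N$, some game of rank at most $17$ has the following properties.*

1. *It has $O(N)$ strategies, and its payoffs before scaling to $[-1,1]$ are integers of size $O(N^{17})$.*
2. *From suitable initial populations with twelve strategies in total, each of the first $2(N-1)$ rounds of DO has a unique restricted equilibrium and unique best responses. Both gains are at least $cN^{-17}$ after scaling.*

*Consequently DO can need $\Omega(\varepsilon^{-1/17})$ rounds, even if it discards every response whose gain is at most $\varepsilon$.*

**Construction of the instance:** There are strategies $\mathsf a_j,\mathsf b_j,\mathsf c_j,\mathsf d_j$ for $0\le j\le N+1$. The row player owns the even indices and the column player owns the odd ones. Each player also has a strategy $\mathsf o$. Write $g(s,s')=-g(s',s)$ for the payoff to the owner of $s$ against $s'$.

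Put $K=N^4$, $\kappa=N^{-3}$ and $\eta=N^{-4}$. For odd $k=j-i$, define
$$
\begin{aligned}
g(\mathsf a_j,\mathsf a_i)&=9k^3, & g(\mathsf a_j,\mathsf c_i)&=k-1-\kappa(k-1)^2,\\
g(\mathsf b_j,\mathsf a_i)&=K(1+5k-2k^2), & g(\mathsf b_j,\mathsf c_i)&=K+k-\kappa(k-1)^2,\\
g(\mathsf b_j,\mathsf b_i)&=2K^2k, & g(\mathsf c_j,\mathsf c_i)&=K+k-\kappa(k-1)^2\quad(k\equiv1\bmod4),\\
g(\mathsf d_j,\mathsf a_i)&=10K\big(1-(k-3)^2\big), & g(\mathsf d_j,\mathsf b_i)&=-10K^2(k-1)^2 .
\end{aligned}
$$
For $k\equiv3\pmod4$, the value $g(\mathsf c_j,\mathsf c_i)$ is fixed by antisymmetry. Also define
$$g(\mathsf a_j,\mathsf o)=1+\eta(1-j),\qquad g(\mathsf b_j,\mathsf o)=1-\eta(K+j),\qquad g(\mathsf c_j,\mathsf o)=1+\eta(\kappa-K-j).$$
All payoffs not determined by these rules are zero.

The payoffs are $O(N^{10})$, and multiplying them by $N^7$ makes them integers. Against a fixed column, the payoff is a polynomial in the row index. Its degree is at most $3$ on type $\mathsf a$. It is at most $2$ on type $\mathsf b$, on type $\mathsf d$, and on each of the two residue classes modulo $4$ of type $\mathsf c$. Counting $\mathsf o$, the rank is at most $4+3+3+6+1=17$.

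**The schedule:** The run consists of stages $n=2,\dots,N$ of two rounds each. In stage $n$, the owner of index $n$ is the *leader* and the other player is the *follower*. At the start of the stage, the populations consist of:

- both strategies $\mathsf o$;
- all $\mathsf a_j$ and $\mathsf c_j$ with $j\le n-1$;
- all $\mathsf b_j$ and $\mathsf d_j$ with $j\le n$.

The case $n=2$ defines the initial populations. We will show that the stage proceeds as follows, where mixtures are written up to normalization.

| Round | Leader's mixture $\pi$ | Follower's mixture $\sigma$ | Leader adds | Follower adds |
|---|---|---|---|---|
| 1 | $\mathsf a_{n-2}+(\theta/K)\,\mathsf b_n$ | $\mathsf o+\eta(1-\delta)\,\mathsf c_{n-1}$ | $\mathsf a_n$ | $\mathsf d_{n+1}$ |
| 2 | $\mathsf a_n+(\theta/K)\,\mathsf b_n$ | $\mathsf o+\eta(1-\delta)\,\mathsf c_{n-1}$ | $\mathsf c_n$ | $\mathsf b_{n+1}$ |

The numbers $\delta$ and $\theta$ are chosen separately for each round. The leader's responses have small gains, but they prepare the later equilibria. The follower's first response is never played, and its second one takes over the lead. All asymptotic estimates below are for $N\to\infty$ and are uniform in the indices.

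**Claim 5.4 (The leader).** *Take $\delta=4\kappa/(K+3+4\kappa)$ in round 1 and $\delta=0$ in round 2. Within the leader's population, the best replies to $\sigma$ are exactly the two strategies of $\pi$. In the full game, the unique best response is the one in the table, and it gains at least $\eta\kappa/2$.*

*Proof.* For $s$ of type $\mathsf a$, $\mathsf b$ or $\mathsf c$, define $H(s)$ by
$$\big(1+\eta(1-\delta)\big)\,g(s,\sigma)=1-\eta(n-1)+\eta H(s).$$
Substituting the payoffs gives
$$
\begin{aligned}
H(\mathsf a_j)&=-\kappa(j-n)^2-\delta\,g(\mathsf a_j,\mathsf c_{n-1}),\\
H(\mathsf b_j)&=-\kappa(j-n)^2-\delta\,g(\mathsf b_j,\mathsf c_{n-1}),\\
H(\mathsf c_j)&=\kappa-\kappa(j-n)^2-\delta\,g(\mathsf c_j,\mathsf c_{n-1})\qquad(j\equiv n\bmod4).
\end{aligned}
$$
The leader's other strategies of type $\mathsf c$ have $H\le-K$.

In round 2, we have $H(\mathsf a_n)=H(\mathsf b_n)=0$ and $H(\mathsf c_n)=\kappa$. All other values are at most $-4\kappa$.

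In round 1, we have $g(\mathsf a_{n-2},\mathsf c_{n-1})=-2-4\kappa$ and $g(\mathsf b_n,\mathsf c_{n-1})=K+1$. The choice of $\delta$ therefore gives $H(\mathsf a_{n-2})=H(\mathsf b_n)$ exactly. Since $\delta K=4\kappa+o(\kappa)$ and $\delta N=o(\kappa)$, the three displayed values, divided by $\kappa$, are
$$-(j-n)^2,\qquad-(j-n)^2-4,\qquad-(j-n)^2-3,$$
each up to $o(1)$. Within the population, the maximum is $-4+o(1)$ and is attained only by $\mathsf a_{n-2}$ and $\mathsf b_n$. In the full game, the maximum is $o(1)$ and is attained only by $\mathsf a_n$.

In both rounds, the strategies of $\pi$ earn $1+o(1)$, while $\mathsf o$ and the strategies of type $\mathsf d$ earn $o(1)$. The best response increases $H$ by at least $\kappa$, which gives the stated gain. ∎

**Claim 5.5 (The follower).** *For a suitable $\theta>0$, the best replies to $\pi$ within the follower's population are exactly $\mathsf o$ and $\mathsf c_{n-1}$. In the full game, the unique best response is the one in the table, and it gains at least $K$.*

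*Proof.* Let $\mathsf a_i$ be the strategy of type $\mathsf a$ in $\pi$. The follower is indifferent between $\mathsf o$ and $\mathsf c_{n-1}$ when
$$\theta=K\,\frac{g(\mathsf a_i,\mathsf o)-g(\mathsf a_i,\mathsf c_{n-1})}{g(\mathsf b_n,\mathsf c_{n-1})-g(\mathsf b_n,\mathsf o)} .$$
This gives $\theta=3+O(N^{-3})$ in round 1 and $\theta=1+O(N^{-3})$ in round 2.

Let $G(s)=g(s,\mathsf a_i)+(\theta/K)\,g(s,\mathsf b_n)$, which equals $(1+\theta/K)\,g(s,\pi)$. Write $e=j-n$, an odd integer. Up to $o(1)$, the values of $G$ are as follows.

| | Round 1 | Round 2 |
|---|---|---|
| $G(\mathsf a_j)$ | $9(e+2)^3+6e^2+15e-3$ | $9e^3+2e^2+5e-1$ |
| $G(\mathsf b_j)/K$ | $3+3e-2e^2$ | $1+7e-2e^2$ |
| $G(\mathsf c_j)$ | $e$ | $e$ |
| $G(\mathsf d_j)/(10K)$ | $1-4(e-1)^2$ | $1-(e-1)^2-(e-3)^2$ |

In particular, $G(\mathsf o)=G(\mathsf c_{n-1})=-1+o(1)$.

The follower's other current strategies have $e\le-1$, except for $\mathsf d_{n+1}$ in round 2. The table shows that all of them have $G\le-3+o(1)$. For type $\mathsf a$ in round 1, substitute $x=-e-2$ to obtain $-9x^3+6x^2+9x-9$. This equals $-3$ at $x=\pm1$ and is smaller for $x\ge3$.

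In the full game, types $\mathsf a$ and $\mathsf c$ have $G=O(N^3)=o(K)$. In round 1, $G(\mathsf d_{n+1})=(10+o(1))K$. In round 2, $G(\mathsf b_{n+1})=(6+o(1))K$. In either round, every other strategy has $G\le(4+o(1))K$. ∎

*Proof of Theorem 5.3.* By the two claims, $(\pi,\sigma)$ is a restricted equilibrium, and all current strategies outside its supports are strictly worse replies. The alternating sum of the four payoffs on the supports has absolute value $K+O(1)$, so the equilibrium is unique by Lemma 3.2. The four responses in the table produce the populations required at the start of stage $n+1$.

All gains are at least $N^{-7}/2$, and all payoffs are $O(N^{10})$. Scaling to $[-1,1]$ therefore leaves gains of at least $cN^{-17}$. For the last assertion, take the largest $N$ with $cN^{-17}>\varepsilon$. ∎

## 6 Conclusion and an Open Problem

In fixed rank, the single-population double oracle algorithm has worst-case complexity $\Theta(\log^{r-1}(1/\varepsilon))$ on nondegenerate runs. The two-population algorithm has polynomial complexity with exponent $r/2-O(1)$. Discarding responses of gain at most $\varepsilon$ does not make it polylogarithmic, whereas keeping only the better response does.

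Our constants in Theorem 4.2 are of size $r^{O(r^2)}$, and we do not claim that the exponent for GDO is sharp. For DO, we have located the exponent only between $(r-3)/2$ and $(r-1)/2$. Its exact value remains open, as does its growth with $r$ when the payoffs have $O(\log(1/\varepsilon))$ bits.
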